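# Minimax AUC Fairness: Sample Complexity With and Without the Sensitive Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax AUC fairness seeks a scorer that maximizes the smallest intra-group or inter-group AUC. We ask how many adaptively collected examples are needed to come within $\epsilon$ of the best scorer in a class of dimension $d$, with $k$ groups. We assume that $d$ is at least a constant multiple of $\log(2k)$ and that $\epsilon$ is below a constant. If the learned scorer may read the sensitive attribute, the worst-case answer is $\widetilde\Theta((d+k)/\epsilon^2)$, as in classification. If it may not, the answer is $\Theta(kd/\epsilon^2)$ for large $k$ and $\epsilon\le c(\log\log\log k)^{-10}$, even for improper and randomized scorers. In this range, sharing data across groups saves only a constant factor. Up to a factor $\log^4 d$, the lower bound also holds for linear scorers when $k$, $d$ and $1/\epsilon$ exceed a fixed polylogarithm of $kd$. The triple logarithm is necessary, up to its exponent. In particular, $\widetilde O(d+k)$ examples suffice at every fixed accuracy.

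## 1 Introduction

Risk scores decide who is offered a loan, an interview or a medical test. A score can treat a group badly by ranking its members poorly among themselves. It can also place the qualified members of that group below the unqualified members of another. The *intra-group* and *inter-group* AUCs measure these two failures (Beutel et al. 2019; Kallus and Zhou 2019).

Yang, Ko, Varshney and Ying (2023) proposed to maximize the minimum of all these AUCs. They proved that a stochastic algorithm reaches approximate stationarity for an empirical surrogate, and they left generalization open. The question matters most when there are many groups, as happens with intersections of attributes.

Uniform convergence gives a first answer: with $k$ groups and a class of dimension $d$, collect about $d/\epsilon^2$ examples from every group. In minimax fair *classification* this is wasteful, since adaptive sampling reduces the total to $\widetilde O((d+k)/\epsilon^2)$ (Zhang et al. 2024). The resulting classifier does not need the sensitive attribute at decision time, when its use is often prohibited. We therefore ask:

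> *Can groups share the statistical cost of a fair ranking, as they share the cost of a fair classifier?*

Call a scorer *aware* if it reads the attribute and *blind* otherwise. For $d\ge C\log(2k)$ and $\epsilon\le c$, we prove the following.

1. For blind scorers, the worst-case sample complexity is $\Theta(kd/\epsilon^2)$ whenever $k\le\exp\exp\exp(c\epsilon^{-1/10})$. The lower bound allows any randomized output. A version that loses $\log^4d$ holds for every class that realizes all orderings of $d$ points, if $k$, $d$ and $1/\epsilon$ exceed a fixed polylogarithm of $kd$.

2. For aware scorers, against the same benchmark, the sample complexity is $\widetilde\Theta((d+k)/\epsilon^2)$. In the range above, withholding the attribute thus multiplies the data requirement by $\min\{k,d\}$, up to logarithms.

3. At fixed $\epsilon$, blind scorers can be learned from $O((d+k)\log^2(kd))$ examples. The constant is triply exponential in a power of $1/\epsilon$, and our lower bound shows that it has to be.

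### 1.1 Related Work

**AUC-based fairness.** Narasimhan et al. (2020) and Vogel, Bellet and Clémençon (2021) learn scorers under pairwise fairness constraints. The latter prove generalization bounds by uniform convergence of U-statistics, following Clémençon, Lugosi and Vayatis (2008). Our $O(kd/\epsilon^2)$ upper bound is a routine argument of this kind. Hou and Zhang (2024) identify a different cost of blindness, for classification under parity constraints.

**Learning from several distributions.** Blum et al. (2017) introduced collaborative learning. Haghtalab, Jordan and Zhao (2022), Peng (2024) and Zhang et al. (2024) obtained agnostic rates that are essentially additive in $d$ and $k$. The closest earlier lower bound is the $\Omega(kd/\epsilon^2)$ bound of Zhang et al. for learners that must output one member of the class. In classification, randomization removes that barrier. For blind ranking, we show that it does not. Hanashiro, Shetty and Jaillet (2026) use a testing reduction to obtain a $k\sqrt d$ term for a stricter classification problem with label noise. Larsen, Montasser and Zhivotovskiy (2024) show that derandomizing multi-distribution classifiers is computationally hard. Our lower bounds are information-theoretic.

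## 2 The On-Demand Learning Framework for Minimax AUC

Let $X\in\mathcal X$ be the features, $Y\in\{\pm1\}$ the label and $Z\in[k]$ the group. We take $\mathcal X$ finite to avoid questions of measurability. No bound depends on its size. An *instance* consists of the laws $P_z$ and $Q_z$ of $X$ given $(Y,Z)=(1,z)$ and $(-1,z)$. We call these $2k$ laws the *strata*.

A blind *scorer* $g$ assigns a random real score to each $x$, independently for each individual. An aware scorer does the same for each $(x,z)$. For finite measures $A,B$, define the ranking risk
$$
R_g(A,B)=\sum_{x,x'}A(x)B(x')\Big(\Pr[g(x)<g(x')]+\tfrac12\Pr[g(x)=g(x')]\Big),
$$
where the two scores are independent even if $x=x'$. With ties broken at random, $\mathrm{AUC}_{z,z'}(g)=1-R_g(P_z,Q_{z'})$. An aware scorer uses $g(\cdot,z)$ on $P_z$ and $g(\cdot,z')$ on $Q_{z'}$.

We identify a point with its unit mass and write $|A|$ for total mass. The risk is bilinear, and
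$$
R_g(A,B)+R_g(B,A)=|A||B|,\qquad R_g(A,A)=|A|^2/2. \tag{1}
$$
For a class $\mathcal F$ of functions $\mathcal X\to\mathbb R$, the problem of Yang et al. is
$$
\mathrm{OPT}=\min_{f\in\mathcal F}W(f),\qquad W(g)=\max_{z,z'\in[k]}R_g(P_z,Q_{z'}).
$$
The *dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,x'):f(x)>f(x')\}$. Linear scorers on $\mathbb R^d$ have dimension at most $d$.

A learner with budget $N$ draws at most $N$ examples, choosing each stratum adaptively. It returns a scorer $g$, which need not belong to $\mathcal F$. It *succeeds* if $W(g)\le\mathrm{OPT}+\epsilon$, and it must succeed with probability at least $2/3$ on every instance. Let $N_{\rm blind}(k,d,\epsilon)$ and $N_{\rm aware}(k,d,\epsilon)$ be the smallest budgets that suffice for every class of dimension at most $d$. Both kinds of learner know the groups of their training examples.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $\exp_3(x)=\exp\exp\exp(x)$.

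## 3 Learning Algorithms and Sample Complexity Guarantees

We begin with aware scorers, for which we use the following result.

**Fact** (Zhang et al. 2024, Theorem 1). *Given adaptive sampling access to $k$ labeled distributions and a binary class of VC dimension $d$, an algorithm uses $(d+k)\epsilon^{-2}\,\mathrm{polylog}(k,d,1/\epsilon,1/\delta)$ examples and returns a distribution over the class. With probability at least $1-\delta$, its largest expected error over the $k$ distributions is at most $\epsilon$ above the best largest error in the class.*

**Algorithm 1: AwareMinimaxAUC**

1. Define a labeled distribution for each $z$: draw $x\sim P_z$ and $x'\sim Q_z$, and return $((x,x'),1)$ or $((x',x),0)$ with equal probability.
2. Apply the Fact to the classifiers $\mathbb I[f(x)>f(x')]$, with accuracy $\epsilon/2$ and $\delta=1/6$. Let $\nu$ be the resulting distribution on $\mathcal F$.
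3. Draw $\lceil C\epsilon^{-2}\log(2k)\rceil$ fresh examples from each $Q_z$, with empirical law $\widehat Q_z$.
4. To score $(x,z)$, draw $f\sim\nu$ and $u\sim\mathrm{Unif}[0,1]$, and output $\widehat Q_z(f<f(x))+u\,\widehat Q_z(f=f(x))$.

Line 2 controls only the intra-group risks. Line 4 is a groupwise quantile adjustment, in the spirit of Kallus and Zhou (2019). It makes the negative scores nearly uniform for every group and every $f$, which controls the inter-group risks and allows different functions to be mixed.

**Theorem 1.** *If $d\ge C\log(2k)$ and $0<\epsilon\le c$, then*
$$
c\,\frac{d+k}{\epsilon^2}\le N_{\rm aware}(k,d,\epsilon)\le\frac{d+k}{\epsilon^2}\,\mathrm{polylog}(kd/\epsilon).
$$

Our main theorem shows that blind scorers behave differently.

**Theorem 2.** *If $d\ge C\log(2k)$ and $0<\epsilon\le c$, then*
$$
N_{\rm blind}(k,d,\epsilon)\ge c\,\min\{k,\ \exp_3(c\epsilon^{-1/10})\}\,\frac d{\epsilon^2}, \tag{2}
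$$
$$
N_{\rm blind}(k,d,\epsilon)\le\min\Big\{\frac{Ckd}{\epsilon^2},\ \ \exp_3\Big(\frac C\epsilon\log\frac1\epsilon\Big)(d+k)\log^2(kd)\Big\}. \tag{3}
$$
*In particular, $N_{\rm blind}=\Theta(kd/\epsilon^2)$ whenever $k\le\exp_3(c\epsilon^{-1/10})$.*

The class behind (2) is constructed for the purpose. Familiar classes are almost as hard.

**Theorem 3.** *Suppose that $\mathcal F$ realizes every strict ordering of some $d$ points and that $\min\{k,d,1/\epsilon\}\ge C\log^{22}(2kd)$. Then every blind learner for $\mathcal F$ needs a budget of at least $c\,kd/(\epsilon^2\log^4d)$.*

In this range, linear scorers on a spanning subset of $\mathbb R^d$ have blind sample complexity $\widetilde\Theta(kd/\epsilon^2)$.

The proofs are in the appendices. The lower bounds rest on an *obstruction*, which is an instance with $\Omega(k)$ special groups and a target risk. For any one special group, some function meets the target everywhere except on that group. Yet every randomized scorer misses the target by a comparable amount somewhere. We then hide a weak signal in one special group, just enough to cover its shortfall. The learner must find that group, and examining each candidate costs about $d/\epsilon^2$ examples.

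For the second bound in (3), we show that a scorer can be coarsened to a number of levels independent of $k$. This turns the pairwise problem into a bounded number of problems with pointwise losses.

**Remark 1.** Classification has no such obstruction. If each of $m$ classifiers misses the target by $\Delta$ on a different group, their uniform mixture misses it by at most $\Delta/m$. Mixing scorers instead creates comparisons between individuals scored by different functions. This is the nonconvexity behind nontransitive dice (Usiskin 1964). The main difficulty is to exploit it when all $k^2$ pairs are constrained, because then every positive stratum interacts with every negative one.

**Remark 2.** One could draw a single $f$ for the whole population and average each AUC over that draw. The objective is then linear, and the Fact gives $\widetilde O((d+k^2)/\epsilon^2)$ examples. That guarantee holds only on average over the choice of function. Our results concern the AUCs of the scorer that is deployed.

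## 4 Conclusion

For $d\ge C\log(2k)$ and small $\epsilon$, we determined the sample complexity of minimax AUC fairness up to logarithms for aware scorers. For blind scorers we determined it up to constants, unless $k$ is triply exponential in a power of $1/\epsilon$. That power lies between $1/10$ and $1$, and its value remains open. Our constants are large, and we make no claim about running time. A natural next question is which assumptions on the groups let blind scorers share data at high accuracy.

# Appendix

## A Stratified Sampling and the Aware Algorithm

**Lemma A.1.** *$N_{\rm blind}\le Ck(d+\log(2k))/\epsilon^2$.*

*Proof.* Draw $n$ examples from each stratum. For each $(z,z')$, pair the $i$-th example from $P_z$ with the $i$-th from $Q_{z'}$. These $n$ pairs are independent, and the loss on a pair is $\frac12+\frac12\mathbb I[f(x')>f(x)]-\frac12\mathbb I[f(x)>f(x')]$. Apply the VC inequality and a union bound over $(z,z')$. With probability at least $2/3$, all risks of all $f\in\mathcal F$ are estimated within $C\sqrt{(d+\log(2k))/n}$. Return a minimizer of the largest empirical risk. ∎

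**Lemma A.2.** *Algorithm 1 succeeds with probability at least $2/3$.*

*Proof.* The classification error of $f$ on the $z$-th distribution is exactly $R_f(P_z,Q_z)$. So with probability at least $5/6$, we have $\mathbb E_{f\sim\nu}R_f(P_z,Q_z)\le\mathrm{OPT}+\epsilon/2$ for all $z$.

Let $K_z(f)=\sup_t|\widehat Q_z(f\le t)-Q_z(f\le t)|$, and let $n$ be the sample size in Line 3. The Dvoretzky–Kiefer–Wolfowitz inequality shows that $\mathbb E_{f\sim\nu}K_z(f)$ has expectation $O(n^{-1/2})$. One example changes this quantity by at most $1/n$. By McDiarmid's inequality, it is at most $\epsilon/4$ for all $z$ with probability at least $5/6$. Fix a training sample with both properties.

Consider a positive from group $z$ scored with $f$, and a negative from group $z'$ scored with $f'$. Let $S$ and $S'$ be their scores when Line 4 uses the true negative laws. The actual scores differ from these by at most $K_z(f)$ and $K_{z'}(f')$. Given $f'$, the score $S'$ is uniform on $[0,1]$. Also, $\mathbb ES=1-\mathbb E_\nu R_f(P_z,Q_z)$. Hence the risk is at most
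$$
\Pr[S'\ge S-K_z(f)-K_{z'}(f')]\le\mathbb E[1-S+K_z(f)+K_{z'}(f')]\le\mathrm{OPT}+\epsilon.\qquad∎
$$

This proves the first bound in (3) and the upper bound in Theorem 1.

## B Construction of Obstructions

We work with unnormalized measures here and normalize them in Appendix C.

**Definition B.1.** Let $1\le m\le k$, $0<\gamma\le1/2$ and $\Delta>0$. An *$(m,\gamma,\Delta)$-obstruction* consists of a finite set $V$, a point $o\in V$, measures $A_1,\dots,A_k,B_1,\dots,B_k$ of mass at most $2$, and injective functions $f_1,\dots,f_m:V\to\mathbb R$, with three properties.

- **(O1)** $A_s(o)=1$ for $s\le m$, and $\|B_1-o\|_1\le\gamma$.
- **(O2)** $R_{f_s}(A_z,B_{z'})\le\frac12+\Delta\,\mathbb I[(z,z')=(s,1)]$ for all $s,z,z'$.
- **(O3)** If a scorer $g$ has $R_g(A_z,B_{z'})\le\frac12+\gamma\Delta/4$ for all $z>m$ and all $z'$, then $R_g(A_s,B_1)\ge\frac12+(1-\gamma)\Delta$ for some $s\le m$.

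**Proposition B.2.** *Let $b\ge2$ and $J\ge0$ be integers, let $r$ be a power of two, and put $q=r^{2^J}$. Suppose that*
$$
r\ge288(J+1)/\gamma,\qquad q\ge17b^2,\qquad k\ge2^b+3r^4q,\qquad 0<\Delta\le2^{-23}r^{-10}.
$$
*Then there is a $(2^b,\gamma,\Delta)$-obstruction with $k$ groups and $|V|\le r^2q$.*

A *rule* is a triple $(\mathcal A,\mathcal B,\theta)$. Here $\mathcal A$ is a finite set of measures of mass at most one, $\mathcal B$ is a finite set of probability measures, and $\theta\in[0,1]$. A scorer *obeys the rule with slack $\sigma$* if $R_g(A,B)\le\theta+\sigma$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

A minimax AUC problem expresses only one rule. We will merge several rules at a polynomial loss in accuracy, so we must use very few. The first lemma enforces a doubly exponential number of comparisons with polynomially many rules. It iterates the Reed–Solomon fingerprint.

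**Lemma B.3.** *There are a set $V_0$ of at most $4r(J+1)q$ points, containing distinct points $i^-,i^+$ for $i\in[q]$, and between $r^2$ and $r^2+3r(J+1)$ rules, each with $|\mathcal A|,|\mathcal B|\le|V_0|$, such that the following hold.*

*(a) For every ordering of $[q]$, some injective function obeys all rules with slack zero, puts each $i^-$ immediately below $i^+$, and arranges these pairs in the given order.*

*(b) Every scorer that obeys all rules with slack $\sigma\le1/(32r^2)$ has $R_g(i^+,i^-)\le3(J+1)/r$ for all $i$.*

*Proof.* For $0\le j\le J$, let $I_j$ be the field with $r^{2^j}$ elements. Identify $I_{j+1}$ with $I_j^2$ as a set. Choose distinct $\alpha_1,\dots,\alpha_r\in I_j$ and define $h_a:I_{j+1}\to I_j$ by $h_a(i_1,i_2)=i_1+\alpha_ai_2$. Two distinct indices agree under at most one $h_a$.

For each $j$ and each $a\in[r]$, create a *gadget* $(j,a)$. It has a lower layer with points $i^-,i^+$ and an upper layer with points $\bar i^-,\bar i^+$, for $i\in I_j$. The points in the statement are those in the lower layer of gadget $(J,1)$.

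Fix an order of all layers in which each lower layer immediately precedes its upper layer. Call an ordering of the points *regular* if it respects the layer order, puts each minus point immediately below its plus point, and orders the indices oppositely in the two layers of each gadget. Within gadget $(j,a)$, define the probability measures
$$
H^{j,a}_i=\tfrac12(i^++\bar i^+),\qquad L^{j,a}_i=\tfrac12(i^-+\bar i^-).
$$
Counting the four comparisons in a regular ordering gives
$$
R(H_i,L_{i'})=\tfrac12-\tfrac14\mathbb I[i=i'],\qquad R(L_i,H_{i'})=\tfrac12+\tfrac14\mathbb I[i=i']. \tag{4}
$$

We impose three kinds of rule.

- *Layer rules.* For each cut between consecutive layers, let $\mathcal A$ consist of the points above it and $\mathcal B$ of the points below it, with $\theta=0$.
- *Base rules.* For each $a\in[r]$ and $i\in I_0$, impose $(\{H_i^{0,a}\},\{L_i^{0,a}\},\frac14)$.
- *Squaring rules.* Let $p=1/(r+\sqrt r)$. For each gadget $(j+1,a')$, impose one rule with $\theta=\frac12+p^2/4$ and the following measures, indexed by $i\in I_{j+1}$:
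$$
A_i=p\Big(\sum_aL^{j,a}_{h_a(i)}+\sqrt r\,H_i^{j+1,a'}\Big),\qquad
B_i=p\Big(\sum_aH^{j,a}_{h_a(i)}+\sqrt r\,L_i^{j+1,a'}\Big).
$$

A regular ordering obeys the layer and base rules. In a squaring rule, $A_i$ and $B_{i'}$ give equal mass to each gadget, so comparisons between different gadgets contribute half of their total mass. By (4),
$$
R(A_i,B_{i'})=\frac12+\frac{p^2}4\Big(\#\{a:h_a(i)=h_a(i')\}-r\,\mathbb I[i=i']\Big)\le\theta.
$$
This proves (a).

For (b), let $E_j=\max_{a,i}R_g(H_i^{j,a},L_i^{j,a})$. The base rules give $E_0\le\frac14+\sigma$. By the layer rules and (1), comparisons between different gadgets contribute at least half of their mass, minus $\sigma$. A squaring rule applied to $(A_i,B_i)$ therefore gives
$$
\frac12-\sigma+p^2r\Big(R_g(H_i^{j+1,a'},L_i^{j+1,a'})-E_j\Big)\le\frac12+\frac{p^2}4+\sigma.
$$
Since $p^{-2}\le4r^2$, we obtain $E_{j+1}\le E_j+\frac1{4r}+8r\sigma\le E_j+\frac1{2r}$. Thus $E_J\le\frac14+\frac{J+1}{2r}$.

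Finally, the layer rules give $R_g(i^+,\bar i^-)\ge1-\sigma$. Hence $4E_J\ge R_g(i^+,i^-)+1-\sigma$, which proves (b). ∎

We next merge rules $(\mathcal A_t,\mathcal B_t,\theta_t)$, $t\in[T]$, on a set $V_0$. Add two new points $o,o'$, and put $\eta=1/(128T^2)$. For $0\le t\le T$, let
$$
u_t=\frac{T-t}{2T},\qquad U_t=(1-u_t)\,o+u_t\,o'.
$$
For $t\ge1$, let $D_t=1+2\eta+2\eta^2\theta_t\in[1,2]$. For the extra index $0$, let $\mathcal A_0$ consist of the points of $V_0$, let $\mathcal B_0$ contain only the zero measure, and put $D_0=1$. For $A\in\mathcal A_t$ and $B\in\mathcal B_t$, define
$$
\widetilde A=e^{u_t}(U_t+\eta A),\qquad\widetilde B=e^{-u_t}(U_t+\eta B)/D_t.
$$
We say that these measures have index $t$. Their masses are at most $2$.

**Lemma B.4.** *(a) Extend a function $f$ on $V_0$ so that $o$ is lowest and $o'$ is next. If $\widetilde A$ and $\widetilde B$ have the same index $t\ge1$, then*
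$$
R_f(\widetilde A,\widetilde B)=\tfrac12+\eta^2\big(R_f(A,B)-\theta_t\big)/D_t.
$$
*Every other pair has risk at most $1/2$.*

*(b) If a scorer $g$ has risk at most $\frac12+\delta$ on all pairs of index $0$, then every pair with common index $t\ge1$ satisfies*
$$
R_g(\widetilde A,\widetilde B)\ge\tfrac12+\big[\eta^2\big(R_g(A,B)-\theta_t\big)-2\delta\big]/D_t.
$$

*Proof.* For equal indices, (a) follows by expanding with $R_f(U_t,U_t)=\frac12$, $R_f(A,U_t)=0$ and $R_f(U_t,B)=|B|$.

Suppose that $\widetilde A$ has index $t$ and $\widetilde B$ has index $t'\ne t$. Put $x=u_{t'}-u_t$, so that $1/(2T)\le|x|\le1/2$ and $R_f(U_t,U_{t'})=(1+x)/2$. On this range,
$$
1-(1+x)e^{-x}=\int_0^xye^{-y}\,dy\ge x^2/4.
$$
The risk is therefore at most $e^{-x}\big(\frac{1+x}2+2\eta\big)\le\frac12-\frac{x^2}8+4\eta\le\frac12$.

For (b), the hypothesis and (1) give $R_g(y,U_0)\le\delta/\eta$ for every $y\in V_0$. Since $U_t\le2U_0$, it follows that $R_g(U_t,B)\ge1-2\delta/\eta$. Expanding and dropping the nonnegative term $R_g(A,U_t)$ gives
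$$
D_tR_g(\widetilde A,\widetilde B)\ge\tfrac12+\eta-2\delta+\eta^2R_g(A,B).\qquad∎
$$

It remains to make every scorer commit to one of exponentially many alternatives.

*Proof of Proposition B.2.* **The code.** There is a binary linear code with $b$ message bits, length $8b$ and relative distance at least $1/4$. Indeed, under a random linear map, each nonzero message has weight below $2b$ with probability at most $e^{-b}$. Delete any identically zero coordinates, and identify the messages with $[m]$, where $m=2^b$.

Compute the code by a circuit of two-input XOR gates with at most $8b^2$ variables, including the inputs. Each gate forbids four triples of literals from being simultaneously true. For a message $s$, let $\Sigma_s$ list the true literal at each output coordinate.

**The rules.** Start from Lemma B.3. Since $q\ge17b^2$, we can assign distinct indices in $[q]$ to all literals and to one pivot $*$. Add three rules, with $\rho\in(0,1]$ chosen below.

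- *Variable rule.* $\mathcal A=\{*^-\}$, and $\mathcal B$ contains $\frac12(\lambda^++(\neg\lambda)^+)$ for each variable $\lambda$. The threshold is $1/2$.
- *Gate rule.* For each forbidden triple, $\mathcal A$ contains the uniform measure on its three minus points. Here $\mathcal B=\{*^+\}$, and the threshold is $2/3$.
- *Message rule.* For each $s\in[m]$, $\mathcal A$ contains $\rho$ times the uniform measure on the list $(\lambda^-)_{\lambda\in\Sigma_s}$. Here $\mathcal B=\{*^+\}$, and the threshold is $3\rho/4$.

The total number $T$ of rules satisfies $r^2\le T\le2r^2$. Merge them, with the message rule last. Let $A_1,\dots,A_m$ and $B_1$ be the merged measures of the message rule. Each side has at most $3r^4q$ other measures, and we pad both sides to length $k$ with zero measures. Also, $|V|=|V_0|+2\le r^2q$.

The assumption on $\Delta$ gives $\Delta\le\eta^2/(32r^2)$. By continuity, we can choose $\rho$ so that $\Delta=\eta^2\rho/(4D_T)$. Since $U_T=o$ and $\|B_1-o\|_1\le4\eta\le\gamma$, property (O1) holds.

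**Property (O2).** Evaluate the circuit on $s$. Use Lemma B.3(a) to put the true literals below the pivot and the false literals above it, and extend this function as in Lemma B.4(a). Call the result $f_s$.

The variable and gate rules hold with slack zero. For $s'\ne s$, at most three quarters of $\Sigma_{s'}$ is true. Thus only the message constraint for $s$ is violated, and its excess is $\rho/4$. Lemma B.4(a) gives (O2).

**Property (O3).** Put $\delta=\gamma\Delta/4$, and let $g$ satisfy the hypothesis of (O3). By Lemma B.4(b), $g$ obeys every rule except possibly the last with slack $\sigma=4\delta/\eta^2\le1/(32r^2)$. Lemma B.3(b) then gives
$$
\Pr[g(i^+)\le g(i^-)]\le6(J+1)/r\le\gamma/48\qquad\text{for all }i.
$$

For a literal $\lambda$, draw independent scores at $\lambda^\pm$ and $*^\pm$. The chain
$$
g(\lambda^+)>g(\lambda^-)\ge g(*^+)>g(*^-)\ge g(\lambda^+)
$$
is impossible. Its two weak inequalities are independent events, so
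$$
\big(1-R_g(\lambda^-,*^+)\big)\big(1-R_g(*^-,\lambda^+)\big)\le\gamma/24. \tag{5}
$$

By the variable rule, each variable has a literal $\lambda$ with $R_g(*^-,\lambda^+)\le\frac12+\sigma\le\frac23$. Select one such literal per variable. By (5), every selected literal satisfies
$$
R_g(\lambda^-,*^+)\ge1-\gamma/8>\tfrac23+\sigma.
$$
The gate rule now shows that no forbidden triple is selected. The selection is therefore the evaluation of the circuit on some message $s$, and it contains all of $\Sigma_s$. The message constraint for $s$ is exceeded by at least $\frac\rho4(1-\gamma/2)$. Lemma B.4(b) yields
$$
R_g(A_s,B_1)\ge\tfrac12+(1-\gamma/2)\Delta-2\delta=\tfrac12+(1-\gamma)\Delta.\qquad∎
$$

## C Lower Bound Analysis

Fix an $(m,\gamma,\Delta)$-obstruction with $\Delta=32\epsilon/\gamma$. We first describe how to hide a signal in it.

Replace $o$ by a finite set $\Omega$, spreading its mass according to the uniform law $\mu$. A scorer on the enlarged set induces a scorer on $V$ with the same risks: score $o$ as a random point of $\Omega$. Let $\hat s(g)$ be the least $s\le m$ with $R_g(A_s,B_1)\ge\frac12+(1-\gamma)\Delta$, if one exists. This index depends only on $g$ and the obstruction.

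A *pattern* is a function $x:\Omega\to[-1,1]$ with mean zero. For $s\le m$ and an amplitude $\beta\in(0,1]$, *tilting $A_s$ by $x$* replaces its component $\mu$ by $(1+\beta x)\mu$. Put $G(x)=\frac14\mathbb E|x(w)-x(w')|$ for independent $w,w'\sim\mu$. By (1),
$$
\mathbb E_w[x(w)R_g(w,\mu)]=\tfrac12\mathbb E\big[(x(w)-x(w'))(R_g(w,w')-\tfrac12)\big]\ge-G(x), \tag{6}
$$
with equality if $g$ sorts $\Omega$ by increasing $x$.

Let $f_{s,x}$ be the ordering obtained from $f_s$ by replacing $o$ with $\Omega$, sorted by $x$ with ties broken in a fixed way. Under $f=f_{s,x}$, tilting $A_z$ by $x'$ changes its risk against $B_{z'}$ by exactly
$$
\beta B_{z'}(\Omega)\,\mathbb E_w[x'(w)R_f(w,\mu)]. \tag{7}
$$
For $x'=x$, this is $-\beta B_{z'}(\Omega)G(x)$.

After any tilting, add points $\top,\bot$ and form the instance
$$
P_z=\tfrac12A_z+(1-\tfrac12|A_z|)\top,\qquad Q_z=\tfrac12B_z+(1-\tfrac12|B_z|)\bot.
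$$
Every scorer has $R_g(P_z,Q_{z'})\ge\frac14R_g(A_z,B_{z'})$. We put $\top$ highest and $\bot$ lowest in $f_{s,x}$, so equality holds for it. The groups $z>m$ are never tilted, and (O3) gives the following observation.

> **(D)** Suppose that an ordering $f_{s,x}$ realized by $\mathcal F$ has all unnormalized risks at most $\frac12+4\epsilon$. Then every successful $g$ has all unnormalized risks at most $\frac12+8\epsilon=\frac12+\gamma\Delta/4$, and $\hat s(g)$ exists.

We represent each stratum by an infinite tape of independent examples. Let $N_s$ be the number of entries read from the tape of $P_s$. The event $\{N_s>n\}$ is determined by the first $n$ entries of that tape, the other tapes and the learner's coins. On its complement, the same data determine the output.

**Lemma C.1.** *Suppose that $d\ge C\log(2m)$, $\epsilon\le c$, and an $(m,\frac12,64\epsilon)$-obstruction with $k$ groups exists. Then $N_{\rm blind}(k,d,\epsilon)\ge c\,md/\epsilon^2$.*

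*Proof.* Let $h=\lfloor d/2\rfloor$, $\Omega=\{\pm1\}^h$ and $\beta=8\Delta$. Let $\chi$ range over the $M=2^h-1$ nonconstant parity functions. The class $\mathcal F=\{f_{s,\chi}\}$ has at most $2^d$ members, so its dimension is at most $d$.

In instance $(s,\chi)$, only $A_s$ is tilted, by $\chi$. We have $G(\chi)=\frac14$ and $B_1(\Omega)\ge\frac12$. By (O2) and (7), all unnormalized risks of $f_{s,\chi}$ are at most $\frac12$, so (D) applies.

Suppose that $g$ succeeds on $(s,\chi)$. Before tilting, the pair $(\hat s(g),1)$ has risk at least $\frac12+\Delta/2$. After tilting, it has risk at most $\frac12+\Delta/8$. Hence $\hat s(g)=s$ and
$$
|\mathbb E_w[\chi(w)R_g(w,B_1)]|\ge1/32.
$$
Since $0\le R_g(w,B_1)\le2$, Parseval's identity shows that a fixed $g$ succeeds for at most $2^{12}$ parities.

Let $\Pr_0$ refer to the untilted instance, and put $n=\lfloor h/(2\beta^2)\rfloor$. If the budget is $N$, then some $s$ has $\Pr_0[N_s>n]\le N/(m(n+1))$. Fix this $s$. Let $\Lambda_\chi$ be the likelihood ratio of the first $n$ entries of its tape under $(s,\chi)$. Since $P_s(\Omega)=\frac12$,
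$$
\mathbb E_0[\Lambda_\chi\Lambda_{\chi'}]=\big(1+\tfrac12\beta^2\,\mathbb I[\chi=\chi']\big)^n.
$$
Thus $\mathbb E_0\Lambda_\chi^2\le e^{h/4}$, and the average of the $\Lambda_\chi$ has variance at most $e^{h/4}/M$. Two applications of the Cauchy–Schwarz inequality give
$$
\frac1M\sum_\chi\Pr\nolimits_{s,\chi}[N_s>n]\le\frac N{m(n+1)}+\sqrt{\frac{e^{h/4}}M},
$$
$$
\frac1M\sum_\chi\Pr\nolimits_{s,\chi}[N_s\le n,\ \text{success}]\le\sqrt{\frac{2^{12}e^{h/4}}M}.
$$
The left sides sum to at least $2/3$. For $d\ge C$, the square roots sum to at most $1/6$. Therefore $N\ge m(n+1)/2\ge c\,md/\epsilon^2$. ∎

*Proof of (2).* Let $k'=\min\{k,\lfloor\exp_3(c\epsilon^{-1/10})\rfloor\}$. Suppose first that $k'$ exceeds a large absolute constant. Put
$$
\gamma=\tfrac12,\qquad b=\lfloor\log_2k'\rfloor-1,\qquad J=\lceil\log_2\log_2(17b^2)\rceil,
$$
and let $r$ be the least power of two with $r\ge576(J+1)$. Then $q\ge17b^2$ and $r=O(\log\log\log k')$. Moreover, $\log q=O(\log\log k'\cdot\log r)$, so $3r^4q\le k'/2$. For small $c$, the definition of $k'$ gives $64\epsilon\le2^{-23}r^{-10}$. Proposition B.2 and Lemma C.1 now apply with $m\ge k'/4$.

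If $k'$ is bounded, take $V=\{o\}$, $A_1=o$, $B_1=(1+2\Delta)o$, and all other measures zero. By (1), this is an obstruction with $m=1$, and Lemma C.1 applies again. ∎

The next proof replaces parities by priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

*Proof of Theorem 3.* **Two priors.** Put $K=\lceil\log_2d\rceil$. Let $\pi_1$ be uniform on $[-1,1]$, and let $\pi_0$ be its $K$-point Gauss–Legendre quadrature. Both are symmetric probability measures, and their moments agree through degree $2K-1$. Let $F_j$ be their distribution functions, and put
$$
G_j=\tfrac14\mathbb E_{\xi,\xi'\sim\pi_j}|\xi-\xi'|=\tfrac12\int_{-1}^1F_j(1-F_j).
$$
Then $G_1=1/6$. Equality of second moments gives $\int(F_0-F_1)(1-2F_1)=0$. Also, $F_0-F_1$ has slope $-1/2$ on each of $K+1$ intervals, whose lengths $l_i$ sum to $2$. Hence
$$
G_1-G_0=\frac12\int(F_0-F_1)^2\ge\sum_i\frac{l_i^3}{96}\ge\frac1{12(K+1)^2}.
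$$

**The instances.** Set $\gamma=(G_1-G_0)/10$, $\Delta=32\epsilon/\gamma$ and $\beta=\Delta/(G_1-2\gamma)$. Then $6\Delta\le\beta\le10\Delta$, so $\beta=O(\epsilon\log^2d)$.

Apply Proposition B.2 with $J=0$, $b=\lfloor\log_2k\rfloor-1$, and the least power of two $r\ge\max\{288/\gamma,17b^2\}$. Since $r=O(\log^2(kd))$, the assumptions of the theorem imply its hypotheses. They also give $\beta\le1$ and $|V|+2\le d/2$.

Let $h=\lfloor d/4\rfloor$ and $\Omega=[h]\times\{\pm1\}$. The whole construction fits on the $d$ points whose orderings $\mathcal F$ realizes. For every $z\le m$, tilt $A_z$ by $x_z(i,\omega)=\omega\xi_{z,i}$, where the $\xi_{z,i}$ are independent. Under $\Pr_0$, all of them have law $\pi_0$. Under $\Pr_s$, those with $z=s$ have law $\pi_1$ instead.

**Success identifies $s$.** Work under $\Pr_s$, and put $f=f_{s,x_s}$. With probability at least $0.99$, the following hold for all $z\le m$ with $z\ne s$:
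$$
G(x_s)\ge G_1-\gamma,\qquad G(x_z)\le G_0+\gamma,\qquad|\mathbb E_w[x_z(w)R_f(w,\mu)]|\le\gamma/160. \tag{8}
$$
Indeed, the mean of each $G(x_z)$ is within $1/h$ of the corresponding $G_j$, and one coordinate changes it by at most $1/h$. Given $x_s$, the last expression in (8) is an average of $h$ independent, bounded, centered terms. The inequalities of McDiarmid and Hoeffding bound the total failure probability by $Cm\exp(-ch\gamma^2)\le0.01$.

Assume (8). By (7), tilting lowers the risk of $f$ on the pair $(s,1)$ by at least $\beta(1-\gamma)(G_1-\gamma)\ge\Delta$. It raises any other risk by at most $2\beta\gamma/160\le4\epsilon$. Thus (D) applies.

Let $g$ be successful, and suppose that $\hat s(g)=z\ne s$. By (6) and (O1), tilting lowers its risk on $(z,1)$ by at most $\beta(G(x_z)+\gamma)\le\beta(G_0+2\gamma)$. By (D), the decrease must be at least
$$
(1-\tfrac54\gamma)\Delta\ge\beta(G_1-3\gamma)=\beta(G_0+7\gamma).
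$$
This is a contradiction. Therefore $\Pr_s[\hat s(g)=s]\ge2/3-0.01$.

**Identifying $s$ is expensive.** Put $n=\lfloor h/\beta^2\rfloor$, and compare the first $n$ entries of tape $s$ under $\Pr_0$ and $\Pr_s$. Condition on everything in these entries except the signs $\omega$. This information has the same law under both priors.

Let $n_i$ count the entries with first coordinate $i$. The signs belonging to different $i$ are conditionally independent. For a given $i$, their density with respect to uniform signs is
$$
\sum_{I\subseteq[n_i]}\beta^{|I|}\,\mathbb E[\xi^{|I|}]\prod_{l\in I}\omega_l.
$$
By Parseval's identity and moment matching, the two laws of these signs have total variation distance at most $\big(\sum_{j\ge2K}\binom{n_i}j\beta^{2j}\big)^{1/2}$. Moreover, $\mathbb E\binom{n_i}j=\binom nj(2h)^{-j}\le\beta^{-2j}/j!$. Summing over $i$ and applying Jensen's inequality bounds the distance between the two tape prefixes by $h\sqrt{2/(2K)!}\le0.01$.

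The other tapes are independent of this prefix and have the same law under $\Pr_0$ and $\Pr_s$. Hence $\Pr_0[N_s>n\text{ or }\hat s(g)=s]\ge0.6$ for every $s$. Summing over $s$ gives $0.6m\le N/(n+1)+1$. Since $m\ge k/4$, we obtain $N\ge c\,kd/(\epsilon^2\log^4d)$. ∎

*Proof of the lower bound in Theorem 1.* An aware learner run on $k$ identical groups gives a blind learner for one group. So (2) with $k=1$ yields $N_{\rm aware}\ge cd/\epsilon^2$.

For the other term, take $\mathcal X=\{\pm1\}^2$ and $\mathcal F=\{x_1+x_2,\ x_1-x_2\}$. In a reference instance, every $Q_z$ is uniform and every $P_z$ has density $1+16\epsilon x_1$. Choose a group $s$ whose positive stratum receives at most $N/k$ draws in expectation.

For $\omega=\pm1$, change the density of $P_s$ to $1+16\epsilon\omega x_2$. The function $x_1+\omega x_2$ then has every risk equal to $\frac12-3\epsilon$. By (1), the intra-group risks of any aware scorer on group $s$ under the two alternatives sum to $1$. No output can therefore succeed on both.

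The Kullback–Leibler divergence from the reference transcript to either alternative is $O(\epsilon^2N/k)$. If $N<ck/\epsilon^2$, Pinsker's inequality gives both disjoint success events probability above $1/2$ in the reference instance. This is impossible. ∎

## D Sharing Data at Fixed Accuracy

For laws on $\mathbb R$, write $R(P,Q)$ for the risk of the identity scorer. Fix an integer $r\ge2$. The *rounding* $\widetilde P$ of $P$ is the uniform law on the list of quantiles
$$
p_a=\min\{t:P((-\infty,t])\ge a/r\},\qquad a\in[r].
$$
The two distribution functions differ by at most $1/r$. Rounding either argument therefore changes a risk by at most $1/r$, and this remains true after a nondecreasing map is applied to both arguments. An open interval containing no $p_a$ has $P$-mass at most $1/r$.

A finite set of cuts divides $\mathbb R$ into *cells*: the cuts themselves and the complementary open intervals. Given nested cut sets $\emptyset=\Pi_0\subseteq\Pi_1\subseteq\cdots$, let $R_t$ be the risk when each number is replaced by its cell in $\Pi_t$.

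**Lemma D.1.** *Let $\mathcal P,\mathcal Q$ be finite families of finitely supported laws on $\mathbb R$, with $R(P,Q)\le v$ for all pairs. There are nested cut sets of size at most $\exp\exp(Cr\log r)$ such that*
$$
\frac1r\sum_{t=0}^{r-1}R_t(P,Q)\le v+\frac6r\qquad\text{for all }P\in\mathcal P,\ Q\in\mathcal Q.
$$

*Proof.* Given $\Pi_t$, the *type* of $P$ is the list of cells containing $p_1,\dots,p_r$. Fix a type that occurs and a vector $w\in\{0,\dots,r\}^r$. On the members of this type, the payoff $\sum_aw_a\operatorname{sgn}(p_a-p'_a)$ is antisymmetric. The minimax theorem gives a random member $P'$ such that
$$
\mathbb E\sum_aw_a\operatorname{sgn}(p_a-p'_a)\ge0\qquad\text{for every }P\text{ of this type}. \tag{9}
$$
This is a maximal lottery in the sense of Fishburn (1984). For every type, every $w$ and every $a$, add the $r$ quantiles of the random variable $p'_a$ to the cut set. Call the result $\Pi_{t+1}$.

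The number $n_t$ of cells satisfies $n_{t+1}\le n_t+2r^2(r+1)^rn_t^r$. Hence $\log n_r\le r^{O(r)}$, as required.

Fix $P$ and $Q$, with quantiles $p_a$ and $q_b$. Call $(a,b)$ *tied at level $t$* if $p_a$ and $q_b$ share a cell of $\Pi_t$. Let $\tau_t$ be the fraction of tied pairs. Take $w_a=\#\{b:(a,b)\text{ is tied at level }t\}$ and the corresponding $P'$. Since $P'$ has the same type as $P$,
$$
2R(\widetilde P',\widetilde Q)-2R_t(\widetilde P,\widetilde Q)=\frac1{r^2}\sum_{(a,b)\text{ tied at level }t}\operatorname{sgn}(q_b-p'_a).
$$

Replace $q_b$ by $p_a$ in each summand. By (9), the expected sum becomes nonnegative. If $(a,b)$ is still tied at level $t+1$, the replacement changes the expected summand by at most $2/r$. This is because the common cell is either a single point or an interval that contains $p'_a$ with probability at most $1/r$. Every other summand changes by at most $2$. Thus
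$$
R_t(\widetilde P,\widetilde Q)\le\mathbb E R(\widetilde P',\widetilde Q)+\frac1r+\tau_t-\tau_{t+1}.
$$
Undoing the roundings gives $R_t(P,Q)\le v+5/r+\tau_t-\tau_{t+1}$. Averaging over $t$ completes the proof. ∎

This average uses the same level $t$ for both individuals. The next lemma achieves it with independent scores.

**Lemma D.2.** *The cut sets determine a scorer $\kappa:\mathbb R\to[M]$, with $M=\lceil\exp\exp(Cr\log r)\rceil$, such that $R_\kappa=\frac1r\sum_{t<r}R_t$.*

*Proof.* The cells at levels $0,\dots,r-1$ form an ordered tree. Traverse it depth first from left to right, numbering all entries to nodes and exits from nodes consecutively. To score $y$, draw a depth $D\in\{0,\dots,r-1\}$ with $\Pr[D\ge j]=\sqrt{1-j/r}$. Output the entry or the exit number of the depth-$D$ node containing $y$, each with probability $1/2$.

Suppose that $y$ and $y'$ are first separated at level $j$, where $j=r$ if the tree never separates them. If both depths are at least $j$, their order is preserved. This has probability $1-j/r$, which is the fraction of levels that separate them.

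Otherwise their expected comparison loss is $1/2$. For unequal depths, the shallower node contains the deeper one, so its fair coin decides the comparison. For equal depths, the two scores have the same law. ∎

*Proof of the second bound in (3).* Let $\mathcal G$ consist of all scorers $\kappa\circ f$, where $f\in\mathcal F$ and $\kappa$ is built as in Lemma D.2 from any nested cuts whose tree has at most $M/2$ nodes. Apply Lemmas D.1 and D.2 to the score laws of an optimal $f$. This gives $g^*\in\mathcal G$ with $W(g^*)\le\mathrm{OPT}+6/r$.

The restriction of a member of $\mathcal G$ to $n$ points is determined by the weak order that $f$ induces on them and by the sorted list of cuts, each with its position and first level. By Sauer's lemma, there are at most
$$
(n^2+1)^d\,\big(r(2n+1)+1\big)^M \tag{10}
$$
such restrictions.

**Reduction to pointwise losses.** Write $gP$ for the law of $g(X)$ when $X\sim P$. Let $\mathcal T$ be the set of uniform laws on lists of $r$ elements of $[M]$, so $|\mathcal T|\le M^r$. A *guess* consists of a nonempty $\mathcal S\subseteq\mathcal T$ and a number $v\in\{0,1/r,\dots,1\}$. It defines the losses
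$$
R(gP_z,\sigma)-v\quad(z\in[k],\ \sigma\in\mathcal S),\qquad
R(\tau,gQ_z)-\max_{\sigma\in\mathcal S}R(\tau,\sigma)\quad(z\in[k],\ \tau\in\mathcal T). \tag{11}
$$
There are $H\le2kM^r$ losses. Each is the expectation, over one stratum, of a known $[-1,1]$-valued function of the score. In particular, each is linear under mixing of scorers.

Call the guess *correct* if $\mathcal S$ consists of the roundings of the laws $g^*Q_z$ and $v=\lceil rW(g^*)\rceil/r$. For this guess, all losses of $g^*$ are at most $1/r$.

Conversely, suppose that a scorer $g$ with values in $[M]$ has all losses (11) at most $\alpha$. Taking $\tau$ to be the rounding of $gP_z$ gives
$$
R(gP_z,gQ_{z'})\le\max_{\sigma\in\mathcal S}R(\tau,\sigma)+\alpha+\frac1r\le v+2\alpha+\frac2r. \tag{12}
$$

**The learner.** For each guess, run multiplicative weights on the $H$ losses for $T=O(r^2\log H)$ rounds (Freund and Schapire 1999). Use fresh examples in each round, as in Awasthi, Haghtalab and Zhao (2023). A round has two steps.

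1. Sample from the current mixture of losses, and choose an empirical minimizer $g_t\in\mathcal G$. By (10) and uniform convergence, $O(r^2(d+M)\log(dMT))$ examples make $g_t$ optimal within $1/r$.
2. Estimate all losses of $g_t$ within $1/r$, using $O(r^2\log(HT))$ examples per stratum, and update the weights.

With these sample sizes, every step in the run for the correct guess is accurate with total probability at least $5/6$. On this event, each $g_t$ has weighted loss at most $2/r$, by comparison with $g^*$. The regret bound shows that the uniform mixture $\bar g$ of $g_1,\dots,g_T$ has every loss at most $O(1/r)$. By (12), $W(\bar g)\le\mathrm{OPT}+O(1/r)$.

There are at most $(r+1)2^{M^r}$ guesses. Draw $O(r^2(M^r+\log k))$ further examples per stratum. With probability at least $5/6$, they estimate all $k^2$ risks of all candidates within $1/r$. Return the candidate with the smallest estimated worst risk.

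For $r=\lceil C/\epsilon\rceil$, this learner succeeds with probability at least $2/3$. Its budget is at most
$$
2^{M^r}M^{O(r)}(d+k)\log^2(kd)\le\exp_3\Big(\frac C\epsilon\log\frac1\epsilon\Big)(d+k)\log^2(kd).
$$
This completes the proof of Theorem 2. ∎
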